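\documentclass[11pt]{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\providecommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}

\begin{document}

\title{Sharp Approximation Thresholds for\\ Structured Sparsity Promoting Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subtracting from a convex function $f$ its Moreau envelope gives a semiconvex penalty $f_\alpha$; the $\ell_1$-norm gives the minimax concave penalty (MCP). We determine how well $\frac12\|Ax-y\|^2+\lambda f_\alpha(x)$ can be minimized once convexity is lost. Fix bounds $0<\mu\le L$ on the eigenvalues of $A^\top A$ and a concavity $\kappa=\lambda/\alpha>\mu$. We identify a number $\rho>1$, the value of a planar extremal problem, which is the exact threshold. For every convex $f$, a dimension-independent number of proximal steps approximates the minimum within any factor above $\rho$. Any factor below $\rho$ is NP-hard for polyhedral norms, and requires exponentially many proximal steps for general norms. We compute $\rho$ explicitly for $\kappa\le L$ and for $\kappa=\infty$. For the proximity operator of $\beta f_\alpha$, it increases to $1/\arctan(3/4)\approx1.554$ as $\beta/\alpha\to\infty$. For MCP itself, with $L$ unrestricted, the threshold is $\sqrt{\kappa/\mu}$ unless $\mathrm{P}=\mathrm{NP}$. For best subset selection with a large condition number $K$, we also prove that matching the best $k$-sparse residual with $K^{1-\varepsilon}k$ variables is NP-hard.
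\end{abstract}

\keywords{Moreau envelope, proximity operator, minimax concave penalty, variable selection, hardness of approximation}

\section{Introduction}

Sparse models are commonly fitted by adding a penalty to a least squares term. Penalizing the number of nonzero entries leads to an NP-hard problem \cite{Natarajan}. The $\ell_1$-norm \cite{Tibshirani} is tractable, but it shrinks large coefficients. Concave penalties such as SCAD \cite{FanLi} and the minimax concave penalty (MCP) \cite{Zhang} accept some nonconvexity in order to reduce this bias.

Shen, Suter and Tripp \cite{SST} placed MCP in a general family. To any convex function $f$ they associate the structured penalty $f_\alpha=f-\env_{\alpha f}$, where $\env_{\alpha f}$ is the Moreau envelope. They show that $f_\alpha$ is $\frac1\alpha$-semiconvex and that it promotes sparsity whenever $f$ does. Related constructions appear in \cite{Abe,Selesnick}. The resulting problem is
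\begin{equation}\label{eq:problem}\tag{$\mathcal{P}$}
\min_{x\in\R^n}\ \frac12\|Ax-y\|^2+\lambda f_\alpha(x),
\qquad \mu I\preceq A^\top A\preceq LI,\qquad \kappa:=\frac{\lambda}{\alpha}.
\end{equation}
We assume throughout that $\mu>0$. The case $A=I$, $\lambda=\beta$ is the proximity operator $\prox_{\beta f_\alpha}$, the main object of \cite{SST}. Problem \eqref{eq:problem} is convex when $\kappa\le\mu$. Beyond that range, \cite{SST} computes the proximity operator for indicator functions and for piecewise quadratic functions on the line. For general $f$ we know of no earlier guarantee on the global minimum.

In this paper we determine the computational price of taking $\kappa>\mu$. We define a number $\rho=\rho(\mu,L,\kappa)>1$ through an extremal problem for planar sets. For every convex $f$, one convex problem followed by a one-dimensional search approximates the minimum of \eqref{eq:problem} within any factor above $\rho$. Every factor below $\rho$ is NP-hard for the class of polyhedral norms, and requires exponentially many proximal steps for the class of all norms. In particular, tractability ends exactly where convexity does. The threshold is
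\begin{equation}\label{eq:closed}
\rho=\sqrt{\frac{\kappa}{\mu}}\cdot\frac{\sqrt L+\sqrt\mu}{\sqrt L+\sqrt\kappa}\quad\text{if }\mu<\kappa\le L,
\qquad\quad
\rho=\frac{\sqrt{L/\mu}}{2\arctan\frac{\sqrt L}{\sqrt L+2\sqrt\mu}}\quad\text{if }\kappa=\infty,
\end{equation}
where $\kappa=\infty$ denotes the limit that turns MCP into the $\ell_0$-norm.

We then show that the difficulty is already present for $f=\|\cdot\|_1$. If $L$ is unrestricted, the threshold for MCP is exactly $\sqrt{\kappa/\mu}$. For given $L$ it is $K^{1/2-o(1)}$ as $K=\min\{\kappa,L\}/\mu\to\infty$. The same reduction proves, up to a factor $K^\varepsilon$, the conjecture of Axiotis and Sviridenko \cite{AS} that efficient sparse regression must enlarge the support in proportion to the condition number. These statements assume only $\mathrm{P}\ne\mathrm{NP}$.

Section~\ref{sec:motivation} describes the question and earlier work. Section~\ref{sec:definition} gives the background, defines $\rho$ and evaluates it. Section~\ref{sec:general} proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:special} treats MCP and the $\ell_0$-norm. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusions} lists what remains open.

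\section{Motivation}\label{sec:motivation}

For $f=\|\cdot\|_1$ the penalty in \eqref{eq:problem} is MCP:
\begin{equation}\label{eq:mcp}
\lambda f_\alpha(x)=\frac{\lambda\alpha}{2}\sum_{i=1}^n\Big(1-\big(1-|x_i|/\alpha\big)_+^2\Big).
\end{equation}
Its maximum concavity is $\kappa$. Zhang \cite{Zhang} derived MCP by minimizing this quantity subject to selection and unbiasedness requirements. The motivation, recalled in \cite{SST}, is that concavity governs computational difficulty. Our aim is to make this principle exact.

Earlier hardness results do not do so. Chen, Ye and Wang \cite{CYW} proved additive inapproximability for many concave penalties, and Foster, Karloff and Thaler \cite{FKT} proved strong inapproximability for subset selection. Neither result gives a threshold in terms of the concavity and the spectrum of the design. The lower bound of Zhang, Wainwright and Jordan \cite{ZWJ} involves a restricted eigenvalue, but it loses a power of the sparsity $k$, so it gives no gap at a fixed condition number. On the algorithmic side, Axiotis and Sviridenko \cite{AS} match the best $k$-sparse objective, to any prescribed accuracy, with $O(Kk)$ variables, where $K$ is the restricted condition number. They conjectured that this dependence is optimal. We recall a recent proof of the conjecture under the small-set expansion hypothesis \cite{LMW}; we have not been able to consult it and do not use it.

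Several of our ingredients have a history. Lowering the concavity of a penalty until the objective is convex is the first step of graduated nonconvexity \cite{BZ}. For the $\ell_0$-norm it gives the perspective relaxation \cite{DCL}; see also \cite{Carlsson,Soubies}. Our rounding step refines the passage from a small Fenchel--Young gap to a nearby exact subgradient \cite{BR,Carlier}. The lower bounds use hidden random directions \cite{NY}, the hardness of maximizing a norm over a polytope \cite{BellareRogaway,Brieden}, and the encoding of projection games by linear equations \cite{ABSS}. That the gap of a relaxation can be the exact hardness threshold is familiar from constraint satisfaction under the unique games conjecture \cite{Raghavendra}.

\section{The Approximation Threshold: Definition}\label{sec:definition}

We write $\Gamma_0(\R^n)$ for the proper lower semicontinuous convex functions, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_0$ for the number of nonzero entries of $x$. For $g\in\Gamma_0(\R^n)$ and $t>0$,
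$$
\env_{tg}(x)=\min_u\Big\{g(u)+\frac1{2t}\|u-x\|^2\Big\}
=\max_w\Big\{\langle x,w\rangle-g^*(w)-\frac t2\|w\|^2\Big\}.
$$
The minimum is attained at $u=\prox_{tg}(x)$ and the maximum at $w=\nabla\env_{tg}(x)=(x-u)/t\in\partial g(u)$. The envelope is convex and its gradient is $\frac1t$-Lipschitz \cite{BC}. The Fenchel--Young gap
$$
G(x,w)=g(x)+g^*(w)-\langle x,w\rangle
$$
is nonnegative and vanishes exactly when $w\in\partial g(x)$.

Put $g=\sqrt{\lambda\alpha}\,f$. Since $(cf)_{\alpha/c}=cf_\alpha$ for $c>0$, the penalty $\lambda f_\alpha$ equals
\begin{equation}\label{eq:R}
R_\kappa(x):=\sqrt\kappa\, g_{1/\sqrt\kappa}(x)=\min_w\Big\{\frac12\|w\|^2+\sqrt\kappa\,G(x,w)\Big\}.
\end{equation}
We keep $g$ fixed and regard $\kappa$ as a parameter. With the convention $\infty\cdot0=0$, the last expression also defines $R_\infty(x)=\frac12\dist(0,\partial g(x))^2$. For $g=\|\cdot\|_1$ this is $\frac12\|x\|_0$. Set
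$$
F_\kappa(x)=\frac12\|Ax-y\|^2+R_\kappa(x),\qquad 0<\kappa\le\infty .
$$
Each $F_\kappa$ is lower semicontinuous and coercive, so it attains its minimum. By \eqref{eq:R}, $F_\kappa$ is nondecreasing in $\kappa$, and
\begin{equation}\label{eq:sandwich}
F_\mu\le F_\kappa\le\sqrt{\kappa/\mu}\,F_\mu\qquad(\mu\le\kappa<\infty).
\end{equation}
Thus the convex function $F_\mu$ is a relaxation of $F_\kappa$. A point $x$ is an \emph{$r$-approximation} if $F_\kappa(x)\le r\min F_\kappa$.

Call $D\subseteq[0,\infty)^2$ a \emph{lower set} if $(p,q)\in D$ implies $[0,p]\times[0,q]\subseteq D$. We write $|D|$ for its area and $D_{p,q}=D\cap\big((p,\infty)\times(q,\infty)\big)$.

\begin{definition}\label{def:rho}
Let $0<\sigma\le1$ and $\sigma<\tau\le\infty$. For $a,b\ge0$ and a lower set $D$ of finite area, let
$$
\Phi_\tau(a,b,D)=\inf_{p,q\ge0}\big\{(a+p)^2+(b+q)^2+2\tau|D_{p,q}|\big\},
\qquad
\varrho(\sigma,\tau)=\sup_{a,b,D}\frac{\Phi_\tau(a,b,D)}{a^2+b^2+2\sigma|D|},
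$$
the supremum being over triples with a positive denominator. For $\kappa>\mu$, the approximation threshold is
$\rho=\rho(\mu,L,\kappa)=\varrho\big(\sqrt{\mu/L},\sqrt{\kappa/L}\big)$.
\end{definition}

The next result gives the formulas in \eqref{eq:closed}. The extremal sets are a square and a piece of a disc.

\begin{proposition}\label{prop:rho}
Let $0<\sigma\le1$ and $\sigma<\tau<\infty$. Then the following hold.
\begin{enumerate}[{\normalfont (i)}]
\item $\varrho(\sigma,\tau)\le\dfrac{\tau(1+\sigma)}{\sigma(1+\tau)}$, with equality if $\tau\le1$.
\item $\varrho(\sigma,\tau)$ is nondecreasing in $\tau$ and tends to $\varrho(\sigma,\infty)=\big(2\sigma\arctan\frac1{1+2\sigma}\big)^{-1}$.
\item $\varrho(1,1+\delta)\ge1+\delta/2-\delta^2/4$ for $\delta>0$. Moreover, $\varrho(\sigma,\tau)>1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Let $|D|=c^2$. Suppose that $p>0$ and that $D_{p,p}$ has area $S>0$, width $W$ and height $H$. Then $S\le WH$, and since $D$ is a lower set,
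$$
c^2\ge S+p(W+H)+p^2\ge(\sqrt S+p)^2 .
$$
Hence $|D_{p,p}|\le(c-p)^2$ for $0\le p\le c$. With $\bar a=\sqrt{(a^2+b^2)/2}$ we obtain
$$
\Phi_\tau\le2\min_{0\le p\le c}\big\{(\bar a+p)^2+\tau(c-p)^2\big\}.
$$
If $\bar a\le\tau c$, take $p=(\tau c-\bar a)/(1+\tau)$. By the Cauchy--Schwarz inequality, the expression in braces is
$$
\frac{\tau}{1+\tau}(\bar a+c)^2\le\frac{\tau(1+\sigma)}{\sigma(1+\tau)}(\bar a^2+\sigma c^2).
$$
If $\bar a>\tau c$, take $p=0$. The ratio $(\bar a^2+\tau c^2)/(\bar a^2+\sigma c^2)$ is $1$ if $c=0$. Otherwise it is at most its value at $\bar a=\tau c$, which was just bounded.

For equality take $a=b=\sigma$ and $D=[0,1]^2$, so that the denominator is $2\sigma(1+\sigma)$. If $\tau\le1$, the function $(\sigma+p)^2+(\sigma+q)^2+2\tau(1-p)(1-q)$ is convex and symmetric. Its minimum over $[0,1]^2$ therefore lies on the diagonal, and equals $2\tau(1+\sigma)^2/(1+\tau)$.

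(ii): Fix $(a,b,D)$. The area $|D_{p,q}|$ is continuous in $(p,q)$ and vanishes at $p=q=\sqrt{|D|}$. So the minimizers defining $\Phi_\tau$ stay bounded as $\tau\to\infty$, and their limit points satisfy $|D_{p,q}|=0$. Thus $\Phi_\tau\uparrow\Phi_\infty$, and $\varrho(\sigma,\tau)\uparrow\varrho(\sigma,\infty)$.

To compute the limit, rescale so that $\Phi_\infty(a,b,D)=1$. Then $a^2+b^2\le1$ and $D$ contains
$$
D^{a,b}=\{(p,q)\in[0,\infty)^2:(a+p)^2+(b+q)^2<1\}.
$$
Conversely, $\Phi_\infty(a,b,D^{a,b})=1$. Hence $1/\varrho(\sigma,\infty)$ is the minimum of $J(a,b)=a^2+b^2+2\sigma|D^{a,b}|$ over the quarter disc. We have $\partial_aJ=2a-2\sigma(\sqrt{1-a^2}-b)$, and symmetrically for $b$. The Hessian has diagonal entries at least $2$ and off-diagonal entries $2\sigma\le2$, so $J$ is convex. Its gradient vanishes at $a=b=\sin\theta$, where $\tan\theta=\sigma/(1+\sigma)$. There $D^{a,b}$ is a translate of a sector of area $\frac\pi4-\theta$ with two triangles removed, of total area $a(\cos\theta-a)=a^2/\sigma$. Therefore
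$$
\min J=2\sigma\Big(\frac\pi4-\theta\Big)=2\sigma\arctan\frac1{1+2\sigma}.
$$

(iii): Take $a=b=1$ and $D=[0,1]^2$. The denominator is $4$, and for $p,q\in[0,1]$ the function defining $\Phi_{1+\delta}$ equals
$$
4+2\delta+(p+q)^2-2\delta(p+q)+2\delta pq\ \ge\ 4+2\delta-\delta^2 .
$$
The last claim follows by monotonicity in $\tau$, from this bound if $\sigma=1$ and from (i) if $\sigma<1$.
\end{proof}

We use two models of computation. In the \emph{oracle model}, a query returns $g(x)$ or $\prox_{tg}(x)$ for chosen $x$ and $t$. In the usual Turing model, $A$ and $y$ are rational and $g$ is \emph{polyhedral}, by which we mean that its epigraph is given as the projection of an explicit rational polyhedron. Each query is then a linear or convex quadratic program, and is solvable exactly in polynomial time \cite{KTK}. In this model $\mu$, $L$ and $\kappa$ are fixed constants. To keep the data rational we take them to be squares of rationals, allowing $\kappa=\infty$.

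Our source of hardness is the following. A \emph{projection game} is a bipartite multigraph with sides $\mathcal I$, $\mathcal J$ and alphabets $\Sigma$, $\Sigma'$ of size at most $N$. Each edge $e=(i,j)$ carries a map $\pi_e:\Sigma\to\Sigma'$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $i$ to the label of $j$. The \emph{value} is the largest probability, over labelings, that a random edge is satisfied.

\begin{proposition}[known]\label{prop:games}
The following hold.
\begin{enumerate}[{\normalfont (i)}]
\item {\normalfont(\cite{ALMSS,Raz})} For every $\nu>0$ there is $N$ such that it is NP-hard to distinguish projection games of value $1$ from those of value at most $\nu$.
\item {\normalfont(Minzer and Zheng \cite{MZ})} For every $\varepsilon>0$, every sufficiently large power of two $N$, and every $\eta>0$, it is NP-hard to distinguish projection games of value at least $1-\eta$ from those of value at most $N^{\varepsilon-1}$.
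\end{enumerate}
\end{proposition}

Edge weights, if present, can be rounded to multiplicities with a vanishing change in the value. If there are $m_0$ edges, we replace each $i\in\mathcal I$ by $m_0\deg(i)$ copies. A random edge is drawn by choosing a copy uniformly and then an edge at that vertex. The value does not change, because all copies of $i$ have the same best response to a labeling of $\mathcal J$. We may thus assume that the endpoint $i$ of a random edge is uniform and that $m=|\mathcal I|$ is a perfect square. For $x=(x_i)_{i\in\mathcal I}$ with $x_i\in\R^\Sigma$, we write
$$
(\pi_ex_i)(\ell')=\sum_{\ell\in\pi_e^{-1}(\ell')}x_i(\ell),\qquad \ell'\in\Sigma'.
$$

\section{General Structured Penalties}\label{sec:general}

Throughout this section $\mu<\kappa\le\infty$, $\sigma=\sqrt{\mu/L}$ and $\tau=\sqrt{\kappa/L}$. We prepare the main theorem with three lemmas. The first two turn a good point for $F_\mu$ into a good point for $F_\kappa$.

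Fix $\bar x\in\dom g$. Let $\bar w$ attain the minimum in \eqref{eq:R} for $R_\mu(\bar x)$, and put $\bar G=G(\bar x,\bar w)$. For $t>0$ define
\begin{equation}\label{eq:path}
x_t=\prox_{tg}(\bar x+t\bar w),\qquad w_t=\bar w-\frac{x_t-\bar x}{t}\in\partial g(x_t).
\end{equation}
Let $P_t=\|x_t-\bar x\|$ and $Q_t=\|w_t-\bar w\|=P_t/t$. Whatever the dimension, all that we need to know about $g$ is recorded by the planar lower set
$$
D=\bigcup_{t>0}\,[0,\sqrt LP_t]\times[0,Q_t].
$$

\begin{lemma}\label{lem:path}
The following hold.
\begin{enumerate}[{\normalfont (i)}]
\item $P_t$ is nondecreasing, $Q_t$ is nonincreasing, both are continuous, and $P_tQ_t\le\bar G$.
\item $|D|\le\sqrt L\,\bar G$, and $\sqrt L\,G(x_s,w_t)\le|D_{\sqrt LP_s,Q_t}|$ for $0<s\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Let $h(v)=g(\bar x+v)-g(\bar x)-\langle\bar w,v\rangle$ and $v_t=x_t-\bar x$. Then $h(0)=0$, $\inf h=-\bar G$ and $-v_t/t\in\partial h(v_t)$. The subgradient inequality and the Cauchy--Schwarz inequality give
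$$
h(v)\ge h(v_t)+Q_t(P_t-\|v\|)\qquad\text{for all }v .
$$
Taking $v=0$ shows that $h(v_t)\le0$ and $P_tQ_t\le\bar G$. For $s<t$, taking $v=v_s$ and then exchanging $s$ and $t$ gives
\begin{equation}\label{eq:riemann}
Q_t(P_t-P_s)\le h(v_s)-h(v_t)\le Q_s(P_t-P_s).
\end{equation}
So $(Q_s-Q_t)(P_t-P_s)\ge0$. Since $P_t=tQ_t$, this forces $P_s\le P_t$ and $Q_s\ge Q_t$. Hence $P_s\le P_t\le(t/s)P_s$, which gives continuity.

(ii): Summing \eqref{eq:riemann} over fine partitions yields $h(v_s)-h(v_t)=\int_s^tQ\,dP$. Also $P_t^2\le t\bar G\to0$ as $t\to0$. Therefore $|D|=\sqrt L\int_0^\infty Q\,dP\le\sqrt L\,\bar G$. Finally, since $w_t\in\partial g(x_t)$,
$$
G(x_s,w_t)=h(v_s)-h(v_t)+\frac{\langle v_t,v_s-v_t\rangle}{t}
\le\int_s^t(Q-Q_t)\,dP=\frac{|D_{\sqrt LP_s,Q_t}|}{\sqrt L}. \qedhere
$$
\end{proof}

For $0<\varepsilon\le1$, let $\mathcal T$ be the geometric progression with ratio $1+\varepsilon$ that starts at $\varepsilon^2\sqrt\mu/L$ and stops at its first term above $1/(\varepsilon^2\sqrt\mu)$.

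\begin{lemma}\label{lem:round}
For every $\bar x\in\dom g$ there is $t\in\mathcal T$ with
$F_\kappa(x_t)\le(1+2\varepsilon)^2\rho\,F_\mu(\bar x)$.
If $\kappa=\infty$, the same is true with $F_\infty(x_t)$ replaced by its upper bound $\frac12\|Ax_t-y\|^2+\frac12\|w_t\|^2$.
\end{lemma}

\begin{proof}
Put $a=\|A\bar x-y\|$, $b=\|\bar w\|$ and $E=2F_\mu(\bar x)=a^2+b^2+2\sqrt\mu\,\bar G$. By Lemma~\ref{lem:path}, $E\ge a^2+b^2+2\sigma|D|$, so $\Phi_\tau(a,b,D)\le\rho E$. For $s\le t$, using $w_t$ in \eqref{eq:R} gives
$$
2F_\kappa(x_s)\le\Psi(s,t):=(a+\sqrt LP_s)^2+(b+Q_t)^2+2\tau|D_{\sqrt LP_s,Q_t}| .
$$
The last term vanishes when $s=t$.

We claim that $\inf_{s\le t}\Psi(s,t)\le\Phi_\tau(a,b,D)$. It suffices to consider $p,q>0$ in Definition~\ref{def:rho}. Let $t_0=p/(q\sqrt L)$. If $Q_{t_0}\le q$, then $\sqrt LP_{t_0}\le p$ and $\Psi(t_0,t_0)\le(a+p)^2+(b+q)^2$. Otherwise $Q_{t_0}>q$ and $\sqrt LP_{t_0}>p$. Since $P_s\to0$ as $s\to0$ and $Q_t\to0$ as $t\to\infty$, there are $s<t_0<t$ with $\sqrt LP_s=p$ and $Q_t=q$. This proves the claim. In the second case $|D_{p,q}|>0$, so for $\kappa=\infty$ only pairs with $s=t$ are needed.

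It remains to move $s$ to the grid. By Lemma~\ref{lem:path}(i), $\sqrt LP\le\varepsilon\sqrt E$ at the first point of $\mathcal T$, and $Q\le\varepsilon\sqrt E$ at the last. If $s$ exceeds the last point, let $s'=t'$ be that point. Otherwise let $s'$ be the smallest grid point with $s'\ge s$, and let $t'=\max\{s',t\}$. Then $\sqrt LP_{s'}\le\max\{(1+\varepsilon)\sqrt LP_s,\varepsilon\sqrt E\}$, and the other two terms of $\Psi$ do not increase. In both cases
$$
\sqrt{\Psi(s',t')}\le(1+\varepsilon)\sqrt{\Psi(s,t)}+\varepsilon\sqrt E,
$$
and $s=t$ implies $s'=t'$. Since $\rho\ge1$ and $\mathcal T$ is finite, the lemma follows.
\end{proof}

The third lemma goes in the opposite direction. We start from a nearly extremal planar set and add new coordinates. If they contain a suitable direction, a Fenchel--Young gap $\gamma$ can be closed at a cost of $\sqrt\mu\,\gamma$, which is exactly what $F_\mu$ charges. The direction will be hard to find. Write $x=(\xi,v,\zeta)\in\R\times\R^{n-2}\times\R$.

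\begin{lemma}\label{lem:gadget}
Let $\kappa<\infty$ and $1\le r<\rho$. There are constants $\delta\in(0,1)$ and $\Theta>0$ with the following property. For $n\ge3$ and $A=\diag(\sqrt L,\sqrt\mu,\dots,\sqrt\mu)$, there is a vector $y$ such that each nonempty compact convex subset $C$ of the unit ball of $\R^{n-2}$ determines a norm $g=g^C$ on $\R^n$ satisfying:
\begin{enumerate}[{\normalfont (i)}]
\item If $C$ contains a unit vector, then $r\min F_\infty<\Theta$.
\item If $\max_{u\in C}\langle u,v\rangle\le\delta\|v\|$, then $F_\kappa(\xi,v,\zeta)\ge\Theta$.
\item The value $g^C(\xi,v,\zeta)$ depends on $C$ only through the interval $\{\langle u,v\rangle:u\in C\}$, and is nondecreasing in it. In the Turing model, if $C$ is a projection of a given rational polytope, then $y$ and a polyhedral description of $g^C$ can be computed in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
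Choose $(a,b,D)$ with $\Phi:=\Phi_\tau(a,b,D)>rE$, where $E=a^2+b^2+2\sigma|D|$. Necessarily $|D|>0$. Replacing $D$ by a lower set $D'\subseteq D$ changes $\Phi$ by at most $2\tau|D\setminus D'|$, and $\Phi$ is continuous in $(a,b)$. So we may assume that $a,b$ are rational and that $D$ is a finite union of rational rectangles. Fix a rational $\Theta$ with $rE<2\Theta<\Phi$.

We first realize $D$ on the line. Let $\omega(p)$ be the height of $D$ at abscissa $p\ge0$. For $p<0$ let $\omega(p)=B$, an integer larger than both $\omega(0)$ and $\sqrt\Phi+a\sqrt{L/\kappa}$. Define
$$
\phi(\xi)=-b\xi+\int_\xi^\infty\omega(\sqrt L\,t)\,dt .
$$
This is a convex piecewise linear function, say $\phi(\xi)=\max_k(c_k\xi+d_k)$. It satisfies $\phi(\xi)\ge-b\xi$ and $\phi(0)=\gamma:=|D|/\sqrt L$. Let $G^\phi$ and $R^\phi_\kappa$ denote its gap and its penalty \eqref{eq:R}. We claim that
\begin{equation}\label{eq:oned}
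(a+\sqrt L\,\xi)^2+2R^\phi_\kappa(\xi)\ge\Phi\qquad\text{for all }\xi\in\R.
\end{equation}
Indeed, for $w=-b-q$ we have $G^\phi(\xi,w)=\sup_{\xi'}\int_\xi^{\xi'}(\omega(\sqrt L\,t)-q)\,dt$. This is infinite if $q<0$. If $q,\xi\ge0$, it is at least $|D_{\sqrt L\xi,q}|/\sqrt L$, and hence
$$
(a+\sqrt L\,\xi)^2+w^2+2\sqrt\kappa\,G^\phi(\xi,w)\ge\Phi .
$$
The same inequality is trivial if $q\ge\sqrt\Phi$. If $0\le q<\sqrt\Phi$ and $\xi<0$, then $G^\phi(\xi,w)=G^\phi(0,w)+(B-q)|\xi|$. By the choice of $B$, the left side is then at least its value at $\xi=0$. This proves \eqref{eq:oned}.

For rational parameters $c,T>0$, put $y=(-a,0,\sqrt\mu\,T^2)$ and
$$
g^C(x)=\max\Big\{\max_k\Big|c_k\xi+\frac{(d_k+T)\zeta}{T^2}\Big|,\ \
\max_{u\in C}\Big|{-b\xi}+c\langle u,v\rangle+\frac\zeta T\Big|,\ \ \frac{\|x\|_\infty}{T^2}\Big\}.
$$
This is a norm, and (iii) follows from the formula and linear programming duality. Note that
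$$
\|Ax-y\|^2=(a+\sqrt L\,\xi)^2+\mu\|v\|^2+\mu(\zeta-T^2)^2 .
$$
Suppose that $c$ is fixed and that $|\xi|$, $\|v\|$ and $|\zeta-T^2|$ are bounded by a constant. For large $T$, the expressions in absolute values are positive and the last entry of the maximum is inactive. Hence
\begin{equation}\label{eq:local}
g^C(x)=T+\max\Big\{\phi(\xi),\,-b\xi+c\max_{u\in C}\langle u,v\rangle\Big\}+O(1/T),
\end{equation}
uniformly in $n$ and $C$, with no error term when $\zeta=T^2$.

(i): Let $u\in C$ be a unit vector and $x=(0,\gamma u/c,T^2)$. By \eqref{eq:local}, $g^C(x)=T+\gamma$. The linear form with coefficient vector $(-b,cu,1/T)$ is a minorant of $g^C$ and takes this value at $x$, so this vector belongs to $\partial g^C(x)$. Thus
$$
2F_\infty(x)\le a^2+b^2+\mu\gamma^2/c^2+c^2+T^{-2}.
$$
For $c^2=\sqrt\mu\,\gamma$ the right side equals $E+T^{-2}$. A nearby rational $c$ and a large $T$ give (i).

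(ii): We may assume $\|Ax-y\|^2\le\Phi$, so that $|\xi|$, $\|v\|$ and $|\zeta-T^2|$ are bounded by a constant. So is $\xi'=\prox_{\phi/\sqrt\kappa}(\xi)$. Let $x'=(\xi',v,\zeta)$. By the hypothesis on $v$, the bound $\phi(\xi)\ge-b\xi$ and \eqref{eq:local}, we have $g^C(x)-g^C(x')=\phi(\xi)-\phi(\xi')+O(\delta+1/T)$. Using $x'$ in the definition of the envelope,
$$
R_\kappa(x)\ge\sqrt\kappa\,\big(g^C(x)-g^C(x')\big)-\frac\kappa2(\xi-\xi')^2=R^\phi_\kappa(\xi)+O(\delta+1/T).
$$
By \eqref{eq:oned}, $2F_\kappa(x)\ge\Phi-O(\delta+1/T)$. This exceeds $2\Theta$ for small $\delta$ and large $T$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $0<\mu\le L$, $\mu<\kappa\le\infty$ and $\rho=\rho(\mu,L,\kappa)$. Then the following hold.
\begin{enumerate}[{\normalfont (i)}]
\item For every $g\in\Gamma_0(\R^n)$ and $0<\varepsilon\le1$, a $(1+\varepsilon)\rho$-approximation can be found with
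$O\big(\varepsilon^{-1}(L/\mu+\log(1/\varepsilon))\big)$ queries. For polyhedral $g$ and fixed $\varepsilon$, this takes polynomial time.
\item For $1\le r<\rho$, finding an $r$-approximation is NP-hard, even when $g$ is a polyhedral norm and $A$ is diagonal.
\item For $1\le r<\rho$ there is $c>0$ such that the following holds for all large $n$. Any randomized algorithm that finds an $r$-approximation with probability at least $\frac12$, for every norm $g$ on $\R^n$ and all admissible $A$ and $y$, makes at least $e^{cn}$ queries in the worst case.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Write $F_\mu$ as the sum of $\sqrt\mu\,g$ and $\frac12\|Ax-y\|^2-\sqrt\mu\env_{tg}(x)$, where $t=1/\sqrt\mu$. The second function is convex and has an $L$-Lipschitz gradient. Run forward--backward splitting with step $1/L$ from the least squares solution $x^0$. Each step uses two queries. If $x^*$ minimizes $F_\mu$, then
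$$
\frac\mu2\|x^*-x^0\|^2\le\frac12\|Ax^*-y\|^2\le F_\mu(x^*).
$$
By \cite[Theorem 3.1]{BT}, the $k$-th iterate therefore satisfies
$$
F_\mu(x^k)-F_\mu(x^*)\le\frac{L\|x^*-x^0\|^2}{2k}\le\frac{L}{\mu k}F_\mu(x^*).
$$
Take $\bar x=x^k$ with $k=\lceil L/(\mu\varepsilon)\rceil$, and return the best of the points $x_t$, $t\in\mathcal T$. For $\kappa=\infty$, compare them by the upper bound in Lemma~\ref{lem:round}. By that lemma, the output has value at most $(1+2\varepsilon)^2(1+\varepsilon)\rho\min F_\mu$, and $\min F_\mu\le\min F_\kappa$. Rescaling $\varepsilon$ gives the claim. For polyhedral $g$ the algorithm solves a bounded number of linear and convex quadratic programs.

For (ii) and (iii), choose a finite $\kappa'\le\kappa$ with $r<\rho(\mu,L,\kappa')$. We take $\kappa'=\kappa$ if $\kappa$ is finite, and use Proposition~\ref{prop:rho}(ii) otherwise. Apply Lemma~\ref{lem:gadget} with $\kappa'$. If $C$ contains a unit vector, every $r$-approximation $x$ satisfies
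\begin{equation}\label{eq:test}
F_{\kappa'}(x)\le F_\kappa(x)\le r\min F_\infty<\Theta .
\end{equation}

(ii): Take a game from Proposition~\ref{prop:games}(i) with $\nu=\delta^2$. Consider nonnegative vectors $u_i\in\R^\Sigma$ and $z_j\in\R^{\Sigma'}$, each with sum at most $1$, such that $\pi_eu_i=z_j$ for every edge $e=(i,j)$. Let $C$ be the set of the resulting vectors $(u_i)_{i\in\mathcal I}/\sqrt m$. It contains $0$ and lies in the unit ball.

If the value is $1$, a satisfying labeling gives a unit vector in $C$, so \eqref{eq:test} holds. Suppose that the value is at most $\nu$. Drawing labels independently according to the $u_i$ and $z_j$ gives
$$
\nu\ge\E_e\sum_\ell u_i(\ell)\,z_j(\pi_e(\ell))\ge\frac1m\sum_i\|u_i\|^2 .
$$
Thus $C$ lies in the ball of radius $\delta$, and $F_{\kappa'}\ge\Theta$ everywhere. Evaluating $F_{\kappa'}$ at an $r$-approximation distinguishes the two cases.

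(iii): Let $C_0$ be the ball of radius $\delta$, and let $C_u$ be the convex hull of $C_0$ and a uniformly random unit vector $u$. Call $(\xi,v,\zeta)$ \emph{blind} if $|\langle u,v\rangle|\le\delta\|v\|$. By the standard bound for spherical caps, a fixed point fails to be blind with probability at most $2e^{-(n-2)\delta^2/2}$. By Lemma~\ref{lem:gadget}(iii), $g^{C_u}\ge g^{C_0}$, with equality at blind points. In particular, if $\prox_{tg^{C_0}}(x)$ is blind, it equals $\prox_{tg^{C_u}}(x)$.

Fix the randomness of an algorithm with $k$ queries and run it on $g^{C_0}$. Collect the arguments of its value queries, the answers to its proximal queries, and its output. These $k+1$ points do not depend on $u$. If all are blind, the run on $g^{C_u}$ is identical, and by Lemma~\ref{lem:gadget}(ii) its output violates \eqref{eq:test}. The probability of success on $g^{C_u}$, averaged over $u$, is therefore at most $2(k+1)e^{-(n-2)\delta^2/2}$.
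\end{proof}

\begin{remark}
Every norm is sparsity promoting in the sense of \cite{SST}, so $\rho$ is also the threshold for that class. The proof shows in addition that $\rho$ is the worst-case ratio $\min F_\kappa/\min F_\mu$ as far as an efficient algorithm can tell: unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time lower bound on $\min F_\kappa$ has a better worst-case factor than the convexity-preserving relaxation $F_\mu$.
\end{remark}

\section{Two Special Functions}\label{sec:special}

The norms in Lemma~\ref{lem:gadget} were built for the purpose. We now turn to MCP and the $\ell_0$-norm. These penalties are separable, so the difficulty must be placed in the design.

Fix a projection game and numbers $d\ge1$ and $M\in\mathbb N$. Call $\ell'\in\Sigma'$ \emph{light} for $e$ if $|\pi_e^{-1}(\ell')|\le d$. For $x\in\R^{\mathcal I\times\Sigma}$ define
$$
V(x)=\min_z\ \E_{e=(i,j)}\sum_{\ell'\text{ light for }e}\big((\pi_ex_i)(\ell')-z_j(\ell')\big)^2,
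$$
where each $z_j\in\R^{\Sigma'}$ is constrained only by $\sum_{\ell'}z_j(\ell')=1$.

\begin{lemma}\label{lem:design}
The following hold.
\begin{enumerate}[{\normalfont (i)}]
\item One can compute in polynomial time rational $A$ and $y$ with
$$\|Ax-y\|^2=\|x\|^2+MmV(x)\quad\text{and}\quad I\preceq A^\top A\preceq(1+Md)I.$$
\item If the value of the game is at least $1-\eta$, then some $x$ with $\|x\|_0=m$ satisfies $\|Ax-y\|^2\le(1+2M\eta)m$.
\item If the value is at most $\nu$, then for every $x$ and every set $S$ of coordinates,
\begin{equation}\label{eq:master}
\frac{\|x_{S^c}\|_1}{m}+\sqrt{NV(x)}+\sqrt{\frac{\nu|S|}{m}}+\frac{N\nu}{d}\ \ge\ 1 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i): $V(x)$ is the squared distance from a vector $Hx$ to a fixed affine subspace, where
$$
\|Hx\|^2=\E_e\sum_{\ell'\text{ light}}(\pi_ex_i)(\ell')^2\le\frac dm\|x\|^2 .
$$
So the quadratic part of $V$ lies between $0$ and $d\|x\|^2/m$. The polynomial $\|x\|^2+MmV(x)$ is nonnegative and has rational coefficients. Completing squares writes it as a combination of squares of rational affine functions with nonnegative rational weights. Each weight $k/l=kl/l^2$ is a sum of polynomially many rational squares, by the binary expansion of $kl$. This gives $A$ and $y$.

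(ii): Let $x_i$ and $z_j$ be the indicator vectors of an optimal labeling. A satisfied edge contributes $0$ to $V$, and any other edge contributes at most $2$.

(iii): Let $z$ attain $V(x)$ and put $p_j=|z_j|/\|z_j\|_1$. This is a probability vector, and $p_j\le|z_j|$ because $\|z_j\|_1\ge1$. Label each $j$ at random according to $p_j$. Labeling each $i$ uniformly in $\Sigma$ shows that
$$
\E_e\,p_j(\{\ell'\text{ not light for }e\})\le N\nu/d .
$$
Let $S_i=\{\ell:(i,\ell)\in S\}$. Labeling $i$ uniformly in $S_i$ shows that $\E_e[p_j(\pi_e(S_i))/|S_i|]\le\nu$, where empty sets $S_i$ contribute zero. By the Cauchy--Schwarz inequality,
$$
\E_e\,p_j(\pi_e(S_i))\le\sqrt{\nu|S|/m}.
$$
Let $U_e$ be the set of light labels outside $\pi_e(S_i)$. Their preimages avoid $S_i$, so
$$
p_j(U_e)\le\sum_{\ell'\in U_e}|z_j(\ell')|\le\sum_{\ell\notin S_i}|x_i(\ell)|+\sum_{\ell'\in U_e}\big|(\pi_ex_i)(\ell')-z_j(\ell')\big| .
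$$
The expectation of the right side is at most $\|x_{S^c}\|_1/m+\sqrt{NV(x)}$. The three sets of labels cover $\Sigma'$, and \eqref{eq:master} follows.
\end{proof}

\subsection{The Minimax Concave Penalty}

\begin{theorem}\label{thm:mcp}
Let $f=\|\cdot\|_1$, $0<\mu<\kappa\le\infty$ and $0<\varepsilon<\frac12$. Then the following hold.
\begin{enumerate}[{\normalfont (i)}]
\item If $\kappa<\infty$, a $\sqrt{\kappa/\mu}$-approximation can be found in polynomial time, with no restriction on $L$. For every $1\le r<\sqrt{\kappa/\mu}$ there is a constant $L$ for which finding an $r$-approximation is NP-hard.
\item Fix $L\ge\mu$ and let $K=\min\{\kappa,L\}/\mu$. A $3\sqrt K$-approximation can be found in polynomial time. If $K$ exceeds a constant depending only on $\varepsilon$, finding a $K^{1/2-\varepsilon}$-approximation is NP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:R}, minimizing $F_\mu$ is a quadratic program in $(x,w)$. It is convex because $A^\top A\succeq\mu I$. By \eqref{eq:sandwich}, its solution is a $\sqrt{\kappa/\mu}$-approximation. The algorithm in (ii) is that of Theorem~\ref{thm:main}, since Proposition~\ref{prop:rho} gives $\rho\le\min\{\sqrt{\kappa/\mu},1+\sqrt{L/\mu}\}$.

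For the lower bounds, rescale so that $\mu=1$, and take $g=\|\cdot\|_1$. By \eqref{eq:mcp}, $2R_\kappa(x)$ is the sum over the coordinates of $\psi(t)=1-(1-\sqrt\kappa|t|)_+^2$. Note that $\min\{1,\sqrt\kappa|t|\}\le\psi(t)\le1$. Let $A$ and $y$ be as in Lemma~\ref{lem:design}.

(i): Put $s=\sqrt\kappa$ and let $0<t_0<1/s$. Use Proposition~\ref{prop:games}(i), with $d=N$. If the value is $1$, then $\min F_\kappa\le m$. Suppose that the value is at most $\nu$ and that $F_\kappa(x)\le sm$. Let $S$ be the set of coordinates of $x$ of magnitude at least $t_0$. Then $|S|\le2m/t_0$ and $V(x)\le2s/M$. For $|t|<t_0$ we have $\psi(t)\ge(2s-s^2t_0)|t|$. Hence \eqref{eq:master} gives
$$
\frac{F_\kappa(x)}{m}\ge s\Big(1-\frac{st_0}2\Big)\Big(1-\sqrt{\frac{2sN}{M}}-\sqrt{\frac{2\nu}{t_0}}-\nu\Big).
$$
Choose $t_0$ small, then $\nu$ small, which fixes $N$, and then $M$ large. The right side exceeds $r$, so $\min F_\kappa>rm$. Any $L\ge1+MN$ will do.

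(ii): Put $s=\sqrt K$, and let $N$ be the power of two in $(s/2,s]$. Use Proposition~\ref{prop:games}(ii) with
$$
\nu=N^{\varepsilon-1},\qquad d=4N^\varepsilon,\qquad M=\lfloor(K-1)/d\rfloor,\qquad\eta=1/(2M).
$$
Then $1+Md\le L$. If the value is at least $1-\eta$, then $2\min F_\kappa\le3m$. Suppose that the value is at most $\nu$, and write $2F_\kappa(x)=\theta m$. Let $S$ be the set of coordinates of $x$ of magnitude at least $1/s$. Then $|S|\le\theta m$, $\|x_{S^c}\|_1\le\theta m/s$ and $V(x)\le\theta/M$. By \eqref{eq:master},
$$
\frac\theta s+\sqrt{\frac{N\theta}M}+\sqrt{\nu\theta}\ge\frac34,
\qquad\text{so}\qquad
\theta\ge\min\Big\{\frac s4,\frac M{16N},\frac1{16\nu}\Big\}\ge c\,s^{1-\varepsilon}
$$
for an absolute constant $c>0$. For large $K$ this exceeds $3K^{1/2-\varepsilon}$.
\end{proof}

\subsection{The $\ell_0$-Norm}

The case $\kappa=\infty$ of Theorem~\ref{thm:mcp}(ii) is penalized best subset selection. In the constrained form, one may relax the support size and the residual separately. We show that the product of the two relaxations must be nearly as large as the condition number.

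\begin{theorem}\label{thm:subset}
For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Let $r_1,r_2\ge1$ and $K\ge C_\varepsilon r_1^{1+\varepsilon}r_2$ be fixed. Given $k$, $A$ and $y$ with $I\preceq A^\top A\preceq KI$ and $n\le C_\varepsilon r_1^{1+\varepsilon}k$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}[{\normalfont (i)}]
\item some $x$ with $\|x\|_0\le k$ has $\|Ax-y\|^2\le2k$;
\item every $x$ with $\|x\|_0\le r_1k$ has $\|Ax-y\|^2>2r_2k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\varepsilon'\in(0,1)$ with $(1+\varepsilon')/(1-\varepsilon')\le1+\varepsilon$. Let $N$ be the smallest power of two that is allowed in Proposition~\ref{prop:games}(ii) for $\varepsilon'$ and satisfies $N^{1-\varepsilon'}\ge16r_1$. Apply Lemma~\ref{lem:design} with
$$
k=m,\qquad\nu=N^{\varepsilon'-1},\qquad d=4N^{\varepsilon'},\qquad M=\lceil9r_2N\rceil,\qquad\eta=1/(2M).
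$$
For a suitable $C_\varepsilon$ we have $1+Md\le C_\varepsilon r_1^{1+\varepsilon}r_2$ and $n/k\le N\le C_\varepsilon r_1^{1+\varepsilon}$. A game of value at least $1-\eta$ gives case (i). If the value is at most $\nu$ and $\|x\|_0\le r_1k$, apply \eqref{eq:master} with $S$ the support of $x$. This gives $\sqrt{NV(x)}\ge\frac12$, so $\|Ax-y\|^2\ge Mk/(4N)>2r_2k$.
\end{proof}

\begin{remark}
Take $r_2=2$. For large $K$, it is NP-hard to come within a factor $2$ of the best $k$-sparse residual using $K^{1-\varepsilon}k$ variables. Restricted condition numbers are at most $K$, so the bound $O(Kk)$ of \cite{AS} is optimal up to a factor $K^\varepsilon$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Example 1: The proximity operator}

For $\prox_{\beta f_\alpha}$ we have $\mu=L=1$ and $\kappa=\beta/\alpha$. The problem is convex for $\beta\le\alpha$. For $\beta>\alpha$, the threshold over all convex $f$ is $\varrho(1,\sqrt{\beta/\alpha})>1$. Writing $\sqrt{\beta/\alpha}=1+\delta$, Proposition~\ref{prop:rho} gives
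$$
1+\frac\delta2-\frac{\delta^2}4\ \le\ \rho\ \le\ \min\Big\{1+\frac\delta2-\frac{\delta^2}4+\frac{\delta^3}8,\ \frac1{\arctan(3/4)}\Big\},
$$
where we used $2\arctan\frac13=\arctan\frac34$. Thus, unless $\mathrm{P}=\mathrm{NP}$, the explicit formulas of \cite{SST} for $\beta>\alpha$ have no efficiently computable extension to all polyhedral norms. On the other hand, the loss stays bounded however large $\beta/\alpha$ is.

The limiting problem is
$$
\min_x\ \|x-y\|^2+\dist(0,\partial g(x))^2 .
$$
For the $\ell_1$-norm its solution is hard thresholding. For general convex $g$, its approximation threshold is exactly $1/\arctan(3/4)\approx1.554$.

\subsection{Example 2: Variable selection with Gaussian noise}

Let $Y=Ax^*+W$, where $\|x^*\|_0\le k$ and $W$ is standard Gaussian. By the usual union bound over supports, best subset selection has prediction error $O(k\log(en/k))$ with probability at least $1-e^{-k}$, for every design. Theorem~\ref{thm:subset} shows that efficient sparse estimators cannot match this guarantee, even at a fixed condition number. We assume that estimators read $Y$ to polynomially many bits.

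\begin{corollary}\label{cor:stat}
For every $\varepsilon>0$ there is $C'_\varepsilon$ with the following property. Let $r_1,r_2\ge1$ and $K\ge C'_\varepsilon r_1^{1+\varepsilon}r_2$. Suppose that a randomized polynomial-time estimator, given $(A,k,Y)$, satisfies
$$
\|\hat x\|_0\le r_1k\quad\text{and}\quad\|A(\hat x-x^*)\|^2\le r_2k\log(en/k)
$$
with probability at least $1-e^{-k}$, whenever $I\preceq A^\top A\preceq KI$ and $\|x^*\|_0\le k$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:subset} with $\varepsilon/2$, $r_1$ and $r_2'=11r_2\log(eC_{\varepsilon/2}r_1^{1+\varepsilon/2})$. This is allowed if $C'_\varepsilon$ is large. Run the estimator on $y/3+W$, and accept if $\|\hat x\|_0\le r_1k$ and $\|3A\hat x-y\|^2\le2r_2'k$. In case (ii) we never accept.

In case (i), let $x^*=x/3$. The Kullback--Leibler divergence of the law of $y/3+W$ from that of $Ax^*+W$ is at most $k/9$. By the data processing inequality, the estimator's guarantee fails on our input with probability at most $(k/9+\log2)/k$, which is less than $\frac12$ for $k\ge2$. When the guarantee holds,
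$$
\|3A\hat x-y\|^2\le18r_2k\log(en/k)+4k\le2r_2'k,
$$
and we accept. The rounded Gaussian input can be sampled in polynomial time with arbitrarily small constant error in total variation.
\end{proof}

Both the sparsity of $\hat x$ and the high confidence level are used in this argument. It makes no claim about dense estimators or about expected risk.

Table~\ref{table:thresholds} collects the thresholds obtained in this paper.

\begin{table}[htb]
\caption{Approximation thresholds for \eqref{eq:problem} with $\mu>0$, assuming $\mathrm{P}\ne\mathrm{NP}$}\label{table:thresholds}
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|l|}
\hline
Class of functions $f$ & Parameters & Threshold\\
\hline
polyhedral & $\kappa>\mu$ & $\varrho(\sqrt{\mu/L},\sqrt{\kappa/L})$\\
polyhedral & $\mu<\kappa\le L$, or $\kappa=\infty$ & given by \eqref{eq:closed}\\
polyhedral & $A=I$, $\sqrt{\beta/\alpha}=1+\delta$ & $1+\delta/2-\delta^2/4+O(\delta^3)$\\
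polyhedral & $A=I$, $\kappa=\infty$ & $1/\arctan(3/4)$\\
\hline
$\|\cdot\|_1$ & $\mu<\kappa<\infty$, $L$ unrestricted & $\sqrt{\kappa/\mu}$\\
$\|\cdot\|_1$ & $K=\min\{\kappa,L\}/\mu\to\infty$ & $K^{1/2-o(1)}$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusions}\label{sec:conclusions}

For designs of full column rank, we have found the exact worst-case approximation threshold of least squares penalized by a convex function minus its Moreau envelope. An optimal method lowers the concavity until the problem is convex, and then searches along one proximal path. For MCP the threshold over all such designs is $\sqrt{\kappa/\mu}$, which gives a precise meaning to maximum concavity as a measure of computational difficulty.

Three questions remain. We have no closed form for $\varrho(\sigma,\tau)$ when $1<\tau<\infty$. For MCP at a fixed value of $L$, we have determined the exponent of the threshold but not its exact value. Finally, our algorithms need $\mu>0$, and it would be useful to know the threshold when only restricted eigenvalues are bounded below.

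\begin{thebibliography}{99}
\small

\bibitem{Abe} J.~Abe, M.~Yamagishi, and I.~Yamada, \emph{Linearly involved generalized Moreau enhanced models and their proximal splitting algorithm under overall convexity condition}, Inverse Problems, 36 (2020), 035012.

\bibitem{ABSS} S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk, \emph{The hardness of approximate optima in lattices, codes, and systems of linear equations}, J. Comput. System Sci., 54 (1997), pp.~317--331.

\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, \emph{Proof verification and the hardness of approximation problems}, J. ACM, 45 (1998), pp.~501--555.

\bibitem{AS} K.~Axiotis and M.~Sviridenko, \emph{Sparse convex optimization via adaptively regularized hard thresholding}, J. Mach. Learn. Res., 22 (2021).

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.

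\bibitem{BT} A.~Beck and M.~Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci., 2 (2009), pp.~183--202.

\bibitem{BellareRogaway} M.~Bellare and P.~Rogaway, \emph{The complexity of approximating a nonlinear program}, Math. Programming, 69 (1995), pp.~429--441.

\bibitem{BZ} A.~Blake and A.~Zisserman, \emph{Visual Reconstruction}, MIT Press, 1987.

\bibitem{Brieden} A.~Brieden, \emph{Geometric optimization problems likely not contained in APX}, Discrete Comput. Geom., 28 (2002), pp.~201--209.

\bibitem{BR} A.~Br{\o}ndsted and R.~T. Rockafellar, \emph{On the subdifferentiability of convex functions}, Proc. Amer. Math. Soc., 16 (1965), pp.~605--611.

\bibitem{Carlier} G.~Carlier, \emph{Fenchel--Young inequality with a remainder and applications to convex duality and optimal transport}, SIAM J. Optim., 33 (2023).

\bibitem{Carlsson} M.~Carlsson, \emph{On convex envelopes and regularization of non-convex functionals without moving global minima}, J. Optim. Theory Appl., 183 (2019), pp.~66--84.

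\bibitem{CYW} Y.~Chen, Y.~Ye, and M.~Wang, \emph{Approximation hardness for a class of sparse optimization problems}, J. Mach. Learn. Res., 20 (2019).

\bibitem{DCL} H.~Dong, K.~Chen, and J.~Linderoth, \emph{Regularization vs. relaxation: a conic optimization perspective of statistical variable selection}, arXiv:1510.06083, 2015.

\bibitem{FanLi} J.~Fan and R.~Li, \emph{Variable selection via nonconcave penalized likelihood and its oracle properties}, J. Amer. Statist. Assoc., 96 (2001), pp.~1348--1360.

\bibitem{FKT} D.~Foster, H.~Karloff, and J.~Thaler, \emph{Variable selection is hard}, in Proc. COLT, 2015.

\bibitem{KTK} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan, \emph{The polynomial solvability of convex quadratic programming}, USSR Comput. Math. Math. Phys., 20 (1980), pp.~223--228.

\bibitem{LMW} H.~Lin, V.~Mirrokni, and D.~P. Woodruff, \emph{The condition-number barrier in sparse least squares}, preprint, 2026 (cited from memory; details not verified).

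\bibitem{MZ} D.~Minzer and K.~Z. Zheng, \emph{Near optimal alphabet-soundness tradeoff PCPs}, in Proc. STOC, 2024; arXiv:2404.07441.

\bibitem{Natarajan} B.~K. Natarajan, \emph{Sparse approximate solutions to linear systems}, SIAM J. Comput., 24 (1995), pp.~227--234.

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Raghavendra} P.~Raghavendra, \emph{Optimal algorithms and inapproximability results for every CSP?}, in Proc. STOC, 2008.

\bibitem{Raz} R.~Raz, \emph{A parallel repetition theorem}, SIAM J. Comput., 27 (1998), pp.~763--803.

\bibitem{Selesnick} I.~Selesnick, \emph{Total variation denoising via the Moreau envelope}, IEEE Signal Process. Lett., 24 (2017), pp.~216--220.

\bibitem{SST} L.~Shen, B.~W. Suter, and E.~E. Tripp, \emph{Structured sparsity promoting functions}, J. Optim. Theory Appl., 183 (2019), pp.~386--421; arXiv:1809.06777.

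\bibitem{Soubies} E.~Soubies, L.~Blanc-F\'eraud, and G.~Aubert, \emph{A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem}, SIAM J. Imaging Sci., 8 (2015), pp.~1607--1639.

\bibitem{Tibshirani} R.~Tibshirani, \emph{Regression shrinkage and selection via the lasso}, J. Roy. Statist. Soc. Ser. B, 58 (1996), pp.~267--288.

\bibitem{Zhang} C.-H. Zhang, \emph{Nearly unbiased variable selection under minimax concave penalty}, Ann. Statist., 38 (2010), pp.~894--942.

\bibitem{ZWJ} Y.~Zhang, M.~J. Wainwright, and M.~I. Jordan, \emph{Lower bounds on the performance of polynomial-time algorithms for sparse linear regression}, in Proc. COLT, 2014.

\end{thebibliography}

\end{document}
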